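# Noise is necessary and sufficient for arbitrarily precise linear decoding from leaky integrate-and-fire neurons with heterogeneous gains and biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Brains compute with changing signals, using neurons that leak, reset and are refractory. Theories of learning in spiking networks commonly assume that a linear readout of a large heterogeneous population can nevertheless reproduce any function of its present input, up to the synaptic filter. Here, we decide this question for leaky integrate-and-fire neurons with a common membrane time constant, a refractory period, a voltage floor, and currents bounded above. For deterministic neurons the assumption is false. Every smooth non-constant function has a minimum decoding error that no population size and no choice of weights can overcome, however slow the signals. With independent white noise of any strength $\sigma>0$, and gains and biases spread over any open set, the assumption is true, uniformly in time and for signals of any prescribed speed. For gains bounded away from zero, beating the minimum error over a fixed time interval takes $\exp(\Theta(1/\sigma^2))$ neurons. A similar division holds for recurrent networks that encode their state in their synaptic currents. Without noise, they cannot realize even an integrator to arbitrary precision. With noise, sufficiently large networks learn any fully observed Lipschitz system on bounded trajectories, by a local rule, and predict it over a fixed horizon without error feedback.

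## 1 Introduction

To catch a ball, the brain must transform signals that change within a few inter-spike intervals. An influential account of such transformations starts from the diversity of tuning curves. If neurons differ in gain and bias, then weighted sums of their stationary firing rates approximate arbitrary functions of a constant stimulus. The Neural Engineering Framework applies the same weights to spike trains driven by a time-varying stimulus, and feeds the result back to build dynamical systems [Eliasmith and Anderson 2003].

The FOLLOW scheme learns such feedback connections with a local rule [Gilra and Gerstner 2017]. Its stability argument assumes that a population of deterministic leaky integrate-and-fire (LIF) neurons can form an auto-encoder, and that some weights realize the reference dynamics. Both assumptions rest on the expectation that decoding becomes arbitrarily accurate as the population grows. Gilra and Gerstner point out that this expectation lacks a proof for spiking neurons.

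The difficulty is that an LIF neuron remembers its past. A population of non-leaky integrators with uniformly spread voltages copies its input, whereas leak produces resonances and phase locking, which noise weakens [Knight 1972]. Even noisy populations generally respond with lags and transients [Gerstner 2000; Brunel et al. 2001]. Existing guarantees assume uniformly distributed neuronal states [Voelker 2019] or Poisson firing [Schmutz et al. 2025]. Analyses of learning work with instantaneous basis functions [Alemi et al. 2017; Boffi et al. 2022]. In simulations, noise and heterogeneity improve coding in overlapping ways [Hunsberger et al. 2014], which might suggest that either would do.

Here, we show that heterogeneity of gains and biases cannot replace noise. For the neuron model of Gilra and Gerstner, the expectation is false. It becomes true when any amount of independent white noise is added, with all time constants and the distribution of gains and biases held fixed. We determine how the required population size grows as the noise vanishes, and derive the consequences for realizing and learning dynamics in recurrent networks.

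## 2 Results

We measure time in units of the membrane time constant, which is common to all neurons. The voltage of neuron $i$ obeys

$$
dV_i=(J_i-V_i)\,dt+\sigma\,dW_i \tag{1}
$$

and is reflected at $0$. The $W_i$ are independent Brownian motions. On reaching $1$, the neuron fires and is held at $0$ for a refractory period $\tau_r>0$. For $\sigma=0$, this is the model of Gilra and Gerstner, including their clipping of the voltage at zero. Throughout, $0\le\sigma\le\sigma_0$, where $\sigma_0$ is arbitrary but fixed.

We write $n_i(t)$ for the spike count and

$$
r_i(t)=\int_0^t\kappa(t-s)\,dn_i(s),\qquad \kappa(t)=\tau^{-1}e^{-t/\tau},
$$

for the filtered spike train. Refractoriness gives $r_i\le r_{\max}=1/[\tau(1-e^{-\tau_r/\tau})]$. Unless stated otherwise, neurons start at $V_i=0$ and are not refractory.

A signal is a measurable function $z(t)$ with values in the closed unit ball $\mathbb B\subset\mathbb R^D$. It drives the currents

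$$
J_i(t)=b_i+\mathbf e_i\cdot z(t). \tag{2}
$$

The gain is included in the encoder $\mathbf e_i$, and we write $\theta_i=(b_i,\mathbf e_i)$. Each result uses some of the following conditions.

* **(B) Currents are bounded above:** $b_i+|\mathbf e_i|\le J_{\max}$, where $J_{\max}\ge1$.
* **(G) Gains are bounded below:** $|\mathbf e_i|\ge g_{\min}>0$.
* **(H) Neurons are heterogeneous:** the $\theta_i$ are drawn independently from a distribution $\pi$ that dominates a positive multiple of Lebesgue measure on some open ball $\Omega\subset\mathbb R^{1+D}$.

The ball may be arbitrarily small and lie anywhere. The sampling of directions, intercepts and maximal rates used by Gilra and Gerstner satisfies all three conditions.

Given a function $v:\mathbb B\to\mathbb R$ and readout weights $d_i$, the decoding error is

$$
\epsilon(t)=\sum_{i=1}^N d_ir_i(t)-\big(\kappa*v(z)\big)(t), \tag{3}
$$

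where convolutions run from $0$ to $t$. An auto-encoder corresponds to linear $v$.

### Deterministic populations have an error floor

**Theorem 1.** *Let $v$ be continuously differentiable and non-constant, and let $L>0$. There are a constant $c>0$ and a random smooth signal with $|\dot z|\le L$, depending only on $v,L,\tau,J_{\max},g_{\min},\sigma_0$, with the following property. For every $\sigma\in[0,\sigma_0]$, every population satisfying (B) and (G), all initial states, all readout weights and all $T\ge1$,*

$$
\frac1T\int_0^T\mathbb E\,\epsilon(t)^2\,dt\;\ge\;\frac{c}{1+Ne^{-c/\sigma^2}}. \tag{4}
$$

*For $\sigma=0$, the right-hand side is $c$, and (G) is not needed. The same bound holds if the target $\kappa*v(z)$ is replaced by $v(z)$.*

The floor therefore persists for arbitrarily large populations and weights, and for every positive limit on the speed of the signal.

The reason is geometric. Within a short window, a neuron fires when the weighted integral of the signal, viewed as a curve in space and time, reaches a hyperplane. The bias, encoder and initial voltage only determine which hyperplane. Two curves with the same convex hull thus produce the same spike count in every neuron. Yet the integral of $v(z)$, which a correct readout must recover from these counts, can differ between them.

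### Any amount of noise makes the population a universal decoder

Let $\mathcal Z_L$ be the set of signals whose total variation on each time interval of length one is at most $L$. It contains all $L$-Lipschitz signals, and it allows steps.

**Theorem 2.** *Assume (H). Let $v$ be continuous, $L<\infty$ and $\delta>0$.*

*(a) Fix $\sigma>0$. With probability tending to one as $N\to\infty$, the sampled population admits weights such that*

$$
\mathbb E\,\epsilon(t)^2\le\delta^2\quad\text{for all }z\in\mathcal Z_L \tag{5}
$$

*at all times $t\ge0$. The expectation is over the noise.*

*(b) Fix $T<\infty$. There is a constant $C$, independent of $\sigma\in(0,\sigma_0]$, such that for $N\ge e^{C/\sigma^2}$, with probability at least $1/2$, there are weights achieving (5) for all $t\le T$.*

Since $L$ is arbitrary, the signal may be much faster than the membrane, the synapse and the refractory period.

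The proof has two ingredients. First, a very strongly inhibited noisy neuron leaves the voltage floor only in rare and rapid excursions. Its firing rate is therefore close to an exponential function of its present input. Second, noise makes the mean response analytic in bias and encoder, uniformly over signals and time. The response of a strongly inhibited neuron can then be approximated by combining neurons from $\Omega$, even if the population contains no strongly inhibited neuron.

Together, the two theorems determine the cost of precision.

**Corollary.** *Assume (B), (G) and (H). Fix $v$, $L$, $T$ and $c$ as in Theorem 1, and let $0<\delta^2\le c/2$. Let $N_*(\sigma)$ be the least population size for which, with probability at least $1/2$, some weights achieve (5) on $[0,T]$. Then*

$$
\frac{c}{\sigma^2}\le\log N_*(\sigma)\le\frac{C}{\sigma^2}\qquad(0<\sigma\le\sigma_0).
$$

Indeed, (4) and (5) force $Ne^{-c/\sigma^2}\ge1$, and Theorem 2(b) gives the upper bound. The least noise with which $N$ neurons reach this accuracy is thus of order $1/\sqrt{\log N}$.

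### Recurrent encoding does not remove the deterministic floor

A forward model receives a command $u$ and predicts the state $x\in\mathbb R^{N_d}$ of a system $\dot x=f(x,u)$. We split each encoder as $\mathbf e_i=(\mathbf e_i^x,\mathbf e_i^u)$ and consider networks that encode their prediction in their currents:

$$
\hat x=\sum_jd_jr_j,\qquad
J_i=b_i+\sum_jw_{ij}r_j+\mathbf e_i^u\cdot u,\qquad
w_{ij}=\mathbf e_i^x\cdot d_j. \tag{6}
$$

Here $d_j\in\mathbb R^{N_d}$. A separate command layer is the special case in which some neurons have $\mathbf e_i^x=0$ and the rest have $\mathbf e_i^u=0$. The Neural Engineering Framework prescribes weights of this form, and FOLLOW produces them when started from zero with full connectivity.

**Theorem 3.** *Let $\sigma=0$ and $L>0$. Consider $\dot x=f_0(x)+u$ with $x(0)=0$, where $f_0$ is continuously differentiable and $f_0(0)=0$. There is a constant $c>0$ with the following property. For every network (6) satisfying (B), of any size, with any weights $d_j$ and any initial state, some command with $|u|,|\dot u|\le L$ keeps $|(x,u)|\le1/2$ and produces*

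$$
\sup_{0\le t\le1/(4J_{\max})}|x(t)-\hat x(t)|\ge c.
$$

The constant does not depend on the network. Thus the encoded state cannot approach the reference as the network grows, even for the integrator $\dot x=u$.

### Noisy networks learn open-loop prediction with a local rule

With noise, suitable weights exist, and an event-triggered variant of FOLLOW finds them. We now write $\epsilon=x-\hat x$ for the prediction error and add the feedback current $k(t)\,\mathbf e_i^x\cdot\epsilon$ to (6). All $w_{ij}$ and $d_j$ start at zero, so no auto-encoder is supplied.

Time is divided into consecutive trials, without resetting the neurons or the reference. A trial begins with a cue of duration $H_0$, during which $k=1$. A free run of duration $H$ follows, with $k=0$ and frozen weights. The trial *fails* if $|\epsilon|\ge\vartheta(s)$ at some time $s$ into the free run, where $\vartheta$ is a prescribed tolerance. At the first such time, the weights change once:

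$$
\Delta w_{ij}=\frac\eta N\Big(\mathbf e_i^x\cdot\frac{\epsilon}{|\epsilon|}\Big)r_j,\qquad
\Delta d_j=\frac\eta N\,\frac{\epsilon}{|\epsilon|}\,r_j. \tag{7}
$$

Feedback is then switched on for the rest of the trial. As in FOLLOW, each synapse multiplies its presynaptic trace by an error signal projected onto the postsynaptic cell.

**Theorem 4.** *Assume (H) and $\sigma>0$. Let $f$ be Lipschitz on $\mathbb B$, and fix $L,H<\infty$ and $0<\delta\le1/2$. Set*

$$
K=1+\tau\operatorname{Lip}(f),\qquad
\vartheta(s)=\delta e^{-4K(H-s)/\tau},\qquad
\vartheta_0=\vartheta(0).
$$

*Choose $H_0\ge1+\tau\log(16K/\vartheta_0)$ and $0<\eta\le\vartheta_0/(2r_{\max}^2)$. There is a constant $M$, independent of $N$, $\eta$ and the number of trials, such that the following holds for every $n$, with probability tending to one as $N\to\infty$.*

*Simultaneously for all reference trajectories $(x,u)\in\mathcal Z_L$ with $|(x,u)|\le1/2$, at most $M/\eta$ of the first $n$ trials fail. In all the others, the network predicts $x$ to within $\delta$ throughout the free run, with frozen weights and no error feedback.*

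The commands need not be random or persistently exciting. They may even be chosen in response to the network's behaviour.

## 3 Discussion

For a constant stimulus, diverse tuning curves suffice for arbitrarily precise decoding of mean rates. For a changing stimulus, we have shown that they do not. Deterministic LIF neurons share a blind spot that no weighted sum can fill. Noise removes this blind spot, after which an arbitrarily narrow spread of parameters suffices to cancel the effects of leak, reset and refractoriness.

That noise improves population responses has been known since Knight [1972]. Our lower bound adds an obstruction that covers every readout and every population size. Our upper bound is fully non-linear and requires neither a linear-response approximation nor a limit of neuronal parameters. The results do not conflict with the simulations of Gilra and Gerstner. The constant in (4) may be numerically small, and we do not claim that it explains their error plateaus.

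Several tools have classical origins. Exponential escape rates go back to Kramers [1940], and were used as approximations for LIF neurons by Plesser and Gerstner [2000]. Fusi and Mattia [1999] analysed integrators with a reflecting floor. Lemma 2 below supplies an escape estimate that holds for all bounded measurable inputs. Stinchcombe and White [1990] used analyticity to obtain universal approximation with restricted weights in static networks. The final step of Theorem 4 is the perceptron argument [Novikoff 1962], whose use in adaptive control goes back to Yakubovich [1966].

The lower bounds use a common membrane time constant, an upper bound on currents, and a target without added delay. Theorem 3 concerns the state encoded in the currents. It does not cover a separate readout of an unrelated internal code, arbitrary weight matrices, or the instantaneous synapses of efficient balanced networks [Boerlin et al. 2013]. The positive results use the voltage floor and independent white noise.

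Theorem 4 concerns rule (7), rather than the original continuous FOLLOW rule, and requires the full state to be observed. We have not estimated $M$ or the required network size, which may depend on the number of trials. It would be interesting to know whether a continuum of membrane time constants, or fluctuations generated by random recurrent connections, can take the place of external noise.

## 4 Methods

### 4.1 Conventions

Between spikes, (1) has a unique reflected solution for every continuous driving path $\int_0^tJ_i\,ds+\sigma W_i(t)$. This solution depends continuously on the driving path in the uniform norm, by the Lipschitz property of the reflection map and Gronwall's inequality. Refractoriness allows only finitely many spikes in finite time. Neurons and finite networks are therefore uniquely defined, path by path, from one spike to the next.

We call a neuron *active* when it is not refractory. The *oscillation* of a function, written $\operatorname{osc}$, is its supremum minus its infimum. Constants $c$ and $C$ may change between occurrences.

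### 4.2 Spike counts in a short window

Assume (B) and put $h=1/(4J_{\max})$. We shift a window of length $h$ to $[0,h]$. For a signal $z$, a point $z_0\in\mathbb B$ and a neuron $(b,\mathbf e)$, define

$$
X(t)=\int_0^te^s\big(z(s)-z_0\big)\,ds,\qquad p=b+\mathbf e\cdot z_0-1,
$$

$$
\ell(t)=p(e^t-1)+\mathbf e\cdot X(t),\qquad \zeta(t)=\sigma\int_0^te^s\,dW(s).
$$

We call the signal *$m$-guarded* if

* $\max_{t\le h/4}\nu\cdot X(t)\ge m$ for every unit vector $\nu$, and
* $|X|\le m/2$ and $|\dot X|\le m/(16h)$ almost everywhere on $[h/4,h]$.

Such a signal first makes an excursion in every direction and then stays close to $z_0$.

**Lemma 1.** *(a) If $\operatorname{osc}_{[0,h]}\zeta\le1/4$, the neuron fires at most once in $(0,h]$. It fires in $(0,t]$ exactly when*

$$
\max_{s\le t}\,(\ell+\zeta)(s)\ge1-V(0).
$$

*(b) Suppose the signal is $m$-guarded. If $p\le m|\mathbf e|/(8h)$ (type I), then*

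$$
\ell(t)\le\max_{[0,h/4]}\ell-m|\mathbf e|/4\qquad(h/4\le t\le h).
$$

*Otherwise (type II), $\dot\ell\ge p/2>m|\mathbf e|/(16h)$ almost everywhere on $[h/4,h]$.*

*Proof.* (a) Without reflection or reset, the solution of (1) satisfies

$$
e^t\big(V(t)-1\big)=V(0)-1+\ell(t)+\zeta(t).
$$

An unreflected solution that equals zero at some time in the window subsequently stays at or below $J_{\max}h+1/4=1/2$. Applying this from the last visit to zero shows that the actual neuron also cannot fire after it has been at zero. Until its first contact with $0$ or $1$, the actual voltage equals the unreflected one. This proves (a).

(b) Choose $t_*\le h/4$ with $\mathbf e\cdot X(t_*)\ge m|\mathbf e|$. For $t\ge h/4$ we have $0\le e^t-e^{t_*}\le2h$. For type I, therefore,

$$
\ell(t)-\ell(t_*)\le m|\mathbf e|\left(\tfrac14+\tfrac12-1\right).
$$

For type II, $\dot\ell\ge p-m|\mathbf e|/(16h)\ge p/2$. ∎

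### 4.3 Proof of the error floor (Theorem 1)

**Two signals.** Choose an interior point $z_0$ with $\nabla v(z_0)\ne0$. Choose a smooth curve $X$, supported in $(0,h/4)$, that passes through a positive multiple of each signed coordinate vector. Scale it down so that $z=z_0+e^{-t}\dot X$ stays inside $\mathbb B$ and has speed at most $L$. This signal is $m$-guarded for some $m>0$.

Let $\beta\ge0$ be a non-zero smooth function supported in $(h/4,h/2)$. Put

$$
\tilde X=X+\lambda\beta\,\nabla v(z_0),\qquad \tilde z=z_0+e^{-t}\dot{\tilde X}.
$$

For small $\lambda>0$, the signal $\tilde z$ also stays inside $\mathbb B$, has speed at most $L$, and is $m$-guarded. Integration by parts gives

$$
Q:=\int_0^h\big[v(\tilde z)-v(z)\big]dt
=\lambda|\nabla v(z_0)|^2\int_0^he^{-t}\beta\,dt+o(\lambda).
$$

We fix $\lambda$ small enough that also $Q>0$.

Both signals equal $z_0$ near the ends of the window. The random signal of the theorem plays $z$ or $\tilde z$ in consecutive windows, according to independent fair coins. Consider one window, and condition on all earlier coins. We run both alternatives from the same state with the same noise.

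**The spike counts agree.** Suppose that neuron $i$ satisfies

$$
\operatorname{osc}\zeta_i\le\min\{1/4,\;mg_{\min}/64\}, \tag{8}
$$

and let $t\in[3h/4,h]$. For type I, the values of $\ell$ on $(h/4,h/2)$ lie at least $m|\mathbf e_i|/4$ below an earlier value. For type II, they lie at least $m|\mathbf e_i|/64$ below $\ell(3h/4)$. This holds for both signals.

The interval $(h/4,h/2)$ can therefore be omitted from the maximum in Lemma 1(a). Outside that interval $X=\tilde X$, so $\tilde n_i(t)=n_i(t)$. For $\sigma=0$, this conclusion always holds and does not need (G).

Let $P$ be the probability that (8) fails, and put $q=P/(1-P)$. The process $\zeta_i/\sigma$ is a time-changed Brownian motion. Hence $P\le Ce^{-c/\sigma^2}$, and $1-P$ is bounded below for $\sigma\le\sigma_0$. Thus $q\le Ce^{-c/\sigma^2}$, with $q=0$ for $\sigma=0$.

**Large weights cannot exploit rare differences.** Fix $t\in[3h/4,h]$. The variables $Y_i=\tilde n_i(t)-n_i(t)$ are independent, and each vanishes outside an event of probability $P$. Cauchy–Schwarz gives $(\mathbb EY_i)^2\le P\,\mathbb EY_i^2$, or equivalently

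$$
(\mathbb EY_i)^2\le q\operatorname{Var}Y_i.
$$

For $Y=\sum_id_iY_i$, it follows that $(\mathbb EY)^2\le Nq\operatorname{Var}Y$. Hence

$$
Q\le|Q-\mathbb EY|+\sqrt{Nq\operatorname{Var}Y}
\le\sqrt{(1+Nq)\,\mathbb E(Y-Q)^2}. \tag{9}
$$

**From counts to errors.** Let $\Delta=\tilde\epsilon-\epsilon$, so that $\Delta(0)=0$. Since $\tau\,dr_i+r_i\,dt=dn_i$,

$$
\tau\Delta(t)+\int_0^t\Delta\,ds=Y-Q\qquad(3h/4\le t\le h).
$$

This identity also holds for the unfiltered target, because $\tilde z(t)=z(t)$ at these times. The operator on the left has norm at most $\tau+h$ on $L^2[0,h]$. With (9), we obtain

$$
\frac h4\,\frac{Q^2}{1+Nq}
\le2(\tau+h)^2\,\mathbb E\int_0^h(\epsilon^2+\tilde\epsilon^2)\,dt.
$$

Averaging over the coins and summing over the complete windows in $[0,T]$ proves (4). ∎

### 4.4 Proof of the floor for recurrent networks (Theorem 3)

The neurons now receive $z=(\hat x,u)$, which we cannot prescribe exactly. We use a fixed-point argument to find two commands that nevertheless give identical spike counts. Take $z_0=0$.

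**A family of commands.** For a smooth curve $P$ in $\mathbb R^{N_d}$ that vanishes near $t=0$, and an amplitude $\mu>0$, set

$$
x=\mu e^{-t}\dot P,\qquad u=\dot x-f_0(x).
$$

Let $A=Df_0(0)$, and let $\Gamma$ be the invertible linear map $\Gamma(p_1,p_2)=(p_1,\,p_2-p_1-Ap_1)$. Then

$$
\int_0^te^s(x,u)(s)\,ds=\mu\,\Gamma(P,\dot P)(t)+o(\mu). \tag{10}
$$

The remainder and its time derivative are uniformly $o(\mu)$ on $[0,h]$, over any family of curves bounded in $C^2$.

Choose $P^\circ$ supported in $(0,h/4)$ such that $(P^\circ,\dot P^\circ)$ passes through all signed coordinate vectors of $\mathbb R^{2N_d}$. The convex hull of $\Gamma(P^\circ,\dot P^\circ)$ contains a ball of some radius $2m>0$ about the origin.

Take $\beta$ as in Section 4.3 and a unit vector $\nu$. For $y\in\mathbb R^{2N_d}$, choose a smooth curve $Q_y$ that depends linearly on $y$, vanishes on $[0,h/2]$, and satisfies $\Gamma(Q_y,\dot Q_y)(h)=y$. Define

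$$
P_y=P^\circ+\lambda(\beta\nu+Q_y),\qquad
S[P]=\tau e^{-h}\dot P(h)+\int_0^he^{-t}\dot P\,dt.
$$

Since $S[\beta\nu]=\nu\int_0^he^{-t}\beta\,dt\ne0$, there are $\rho,s_0>0$ such that

$$
|S[\beta\nu+Q_y]|\ge s_0\qquad(|y|\le\rho).
$$

Fix $\lambda>0$ so small that, for these $y$ and on $[h/4,h]$, the curve $\Gamma(P_y,\dot P_y)$ has norm at most $m/4$ and speed at most $m/(32h)$.

Suppose that a network tracks within $c$ for the command given by $P^\circ$ and for all those given by $P_y$ with $|y|\le\rho$. In each run, the actual $X$ and $\dot X$ differ from (10) and its derivative by $O(c)$. We choose first $\mu$ and then $c$ small, independently of the network, to ensure the following.

* The commands and references meet the bounds of the theorem, and $z$ stays in $\mathbb B$.
* Every run is $\mu m$-guarded.
* The map $G(y)=[X_y(h)-X^\circ(h)]/(\mu\lambda)$ satisfies $|G(y)-y|\le\rho$.
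* $2(\tau+h)c<\mu\lambda s_0$.

All runs coincide on $[0,h/4]$. The type of a neuron is the same in all runs.

**The map $G$ is continuous.** By Lemma 1, only type II neurons that have not yet fired can fire after $h/4$. Let $y_k\to y$. For each such neuron, let $t_i^k$ be its firing time in run $y_k$, or $h$ if it does not fire. From any subsequence, extract a further one along which every $t_i^k$ converges to some $t_i$.

The outputs $\hat x$ then converge boundedly and almost everywhere to the output generated by the common early spikes and spikes at the times $t_i<h$. Hence $X$ and all $\ell_i$ converge uniformly, and the limiting signal is guarded. Since $\dot\ell_i\ge p_i/2>0$, each $t_i$ is the time at which the limiting $\ell_i$ reaches $1-V_i(0)$, truncated at $h$.

By Lemma 1, the limit solves the network equations on $[0,h)$ for the command with parameter $y$. That solution is unique, so $X_{y_k}(h)\to X_y(h)$.

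**Conclusion.** The continuous map $y\mapsto y-G(y)$ takes the ball $|y|\le\rho$ into itself. Brouwer's theorem gives a $y$ with $X_y(h)=X^\circ(h)$.

For type I neurons, the count in the window is decided on $[0,h/4]$. For type II neurons, it is decided by that interval and by $\ell_i(h)$. All counts therefore agree between the two runs, and so does

$$
\tau\hat x(h)+\int_0^h\hat x\,dt=\tau\hat x(0)+\sum_jd_j\big(n_j(h)-n_j(0)\big).
$$

For the two references, however, $\tau x(h)+\int_0^hx\,dt=\mu S[P]$ differs by at least $\mu\lambda s_0$. Tracking within $c$ would require $\mu\lambda s_0\le2(\tau+h)c$, a contradiction. ∎

### 4.5 A strongly inhibited neuron responds almost instantaneously

From now on $\sigma>0$. For $\Lambda\ge1$, a bar denotes the short average

$$
\bar a(t)=\Lambda\int_{t-1/\Lambda}^ta(s)\,ds.
$$

Functions are extended to negative times by their initial value.

**Lemma 2.** *For each $A$ there is a constant $C=C(A,\tau,\tau_r,\sigma_0)$ with the following property. Let $\Lambda\ge C$, and let $a$ be measurable with $|a|\le A$. A neuron with current $J=-\Lambda+\sigma^2a/2$ satisfies*

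$$
\sup_{t\ge0}\big|\Psi\,\mathbb Er(t)-(\kappa*e^{\bar a})(t)\big|\le C\Lambda^{-1/2}.
$$

*Here $\Psi$ depends only on $\Lambda$ and $\sigma$, and $0<\Psi\le e^{(2\Lambda+1)/\sigma^2}$.*

*Proof.* The proof proceeds in three steps. All implied constants are uniform in $a$, $t$ and $\sigma\le\sigma_0$.

**The voltage stays near zero.** Put $\Phi(y)=(2\Lambda y+y^2)/\sigma^2$. Define $\psi$ on $[0,1]$ by

$$
\psi(0)=0,\qquad
\psi'(y)=\frac2{\sigma^2}\int_0^ye^{\Phi(y)-\Phi(w)}dw,
$$

and set $\Psi=\psi(1)$. Then

$$
\tfrac{\sigma^2}2\psi''-(\Lambda+y)\psi'=1,\qquad
0\le\psi'\le e^{\Phi}/\Lambda. \tag{11}
$$

This gives the upper bound on $\Psi$. From $e^{\Phi(y)-\Phi(w)}\ge2\Lambda(y-w)/\sigma^2$, we also get $\Psi\ge2\Lambda/(3\sigma^4)$. Integrating (11) yields

$$
0\le\tfrac{\sigma^2}2\psi'(y)-\Lambda\psi(y)\le y+\psi(y). \tag{12}
$$

Let $V^+$ be the stationary diffusion on $[0,\infty)$ with drift $-\Lambda-y+\sigma^2A/2$, reflected at zero and driven by the same noise as $V$. Then $V\le V^+$. Indeed, whenever $V>V^+$, the voltage $V$ is not being reflected and has the smaller drift, and resets only lower it.

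The stationary density is proportional to $e^{-\Phi(y)+Ay}$. Since $\Phi(y+w)\ge\Phi(y)+\Phi(w)$,

$$
\mathbb P\big(V(t)>y\big)\le e^{-\Phi(y)+Ay}.
$$

Integrating this over $[0,1]$ against $1$ and against $\psi'$ gives

$$
\mathbb EV(t)\le C/\Lambda,\qquad \mathbb E\psi(V(t))\le C/\Lambda. \tag{13}
$$

**A test function that follows the escape path.** Let $I(t)=\int_0^ta\,ds$. Mollifying $I$ on the scale $\Lambda^{-3/2}$ gives a smooth $\tilde I$ with

$$
|\tilde I-I|\le A\Lambda^{-3/2},\qquad |\tilde I'|\le A,\qquad |\tilde I''|\le C\Lambda^{3/2}.
$$

Define

$$
g(y,t)=\Lambda\Big[\tilde I\Big(t+\frac{1-y}\Lambda\Big)-I(t)\Big],\qquad U=\psi(y)e^{g(y,t)}.
$$

With $a^+(t)=\bar a(t+1/\Lambda)$, we have

$$
|g|\le2A,\qquad |g(1,t)|\le A\Lambda^{-1/2},\qquad |g-a^+|\le A(y+\Lambda^{-1/2}). \tag{14}
$$

Write $m=\tilde I'(t+(1-y)/\Lambda)$. Then $g_y=-m$, $g_{yy}=O(\Lambda^{1/2})$, and $g_t=\Lambda(m-a)$ for almost every $t$. The generator of the active neuron is

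$$
\mathcal L=\partial_t+\tfrac{\sigma^2}2\partial_y^2+\big(-\Lambda-y+\tfrac{\sigma^2}2a\big)\partial_y.
$$

Using (11), a direct calculation gives

$$
e^{-g}\mathcal LU
=1+(a-2m)\Big(\tfrac{\sigma^2}2\psi'-\Lambda\psi\Big)
+\psi\Big[\tfrac{\sigma^2}2(g_{yy}+m^2)+\big(y-\tfrac{\sigma^2}2a\big)m\Big].
$$

The terms of order $\Lambda\psi$ cancel by (12). With (14), we obtain

$$
\mathcal LU=e^{a^+(t)}+O\big(y+\Lambda^{-1/2}+\Lambda^{1/2}\psi(y)\big). \tag{15}
$$

**Counting spikes.** Apply Itô's formula to $\kappa(t-s)U(V(s),s)$. The only non-smooth factor, $e^{-\Lambda I(s)}$, is absolutely continuous and is handled by the product rule. Since $U=U_y=0$ at $y=0$, reflection and refractory periods contribute nothing. Each spike lowers $U$ by $\Psi e^{g(1,s)}$. Thus

$$
\Psi\,\mathbb E\!\int_0^t\!\kappa(t-s)e^{g(1,s)}dn(s)
=\mathbb E\!\int_0^t\!\kappa(t-s)\Big[\mathbf 1_{\rm active}\mathcal LU+\frac U\tau\Big]ds
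-\frac{\mathbb EU(V(t),t)}\tau.
$$

By (13) and (15), the right-hand side equals

$$
\int_0^t\kappa(t-s)e^{a^+(s)}\,\mathbb P(\text{active at }s)\,ds+O(\Lambda^{-1/2}).
$$

By (14), the left-hand side is $\Psi\,\mathbb Er(t)\,[1+O(\Lambda^{-1/2})]$. In particular, $\mathbb Er(t)\le C/\Psi\le C/\Lambda$. A refractory neuron has $r\ge\kappa(\tau_r)$, so the probability of being refractory is $O(1/\Lambda)$.

It follows that $\Psi\,\mathbb Er=\kappa*e^{a^+}+O(\Lambda^{-1/2})$. Finally, shifting a bounded function by $1/\Lambda$ changes its convolution with $\kappa$ by $O(1/\Lambda)$. We may therefore replace $a^+$ by $\bar a$. ∎

### 4.6 The mean response is analytic, uniformly in time

Write $R_\theta(z,t)=\mathbb Er(t)$ for a neuron with parameter $\theta$ driven by $z$. Let $\mathcal X$ be the Banach space of bounded functions of $(z,t)$, with the supremum norm over all signals and all $t\ge0$.

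**Lemma 3.** *(a) For fixed $(z,t)$, the response extends to an entire function of $\theta$, and*

$$
|R_\theta(z,t)|\le r_{\max}\exp\big(t|\operatorname{Im}\theta|^2/\sigma^2\big).
$$

*For real $\theta$ and $\theta'$,*

$$
|R_\theta(z,t)-R_{\theta'}(z,t)|\le r_{\max}\big(e^{2t|\theta-\theta'|^2/\sigma^2}-1\big)^{1/2}. \tag{16}
$$

*(b) The map $\theta\mapsto R_\theta$ is real analytic from $\mathbb R^{1+D}$ to $\mathcal X$. Consequently, every $R_\theta$ lies in the closed linear span of $\{R_{\theta'}:\theta'\in\Omega\}$.*

*Proof.* (a) Fix a real $\theta_0$ and put

$$
\chi(s)=\frac{(\theta-\theta_0)\cdot(1,z(s))}{\sigma},\qquad
\mathcal G=\exp\Big(\int_0^t\chi\,dW-\frac12\int_0^t\chi^2ds\Big).
$$

For real $\theta$, the Cameron–Martin formula gives $R_\theta=\mathbb E_{\theta_0}[r(t)\mathcal G]$. The right-hand side is entire in $\theta$. For complex $\chi$, Gaussian integration gives

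$$
\mathbb E\mathcal G=1,\qquad
\mathbb E|\mathcal G|=e^{\frac12\int(\operatorname{Im}\chi)^2},\qquad
\mathbb E|\mathcal G-1|^2=e^{\int|\chi|^2}-1. \tag{17}
$$

Both bounds follow, since $|(1,z)|^2\le2$.

(b) We show that $R_\theta(z,t)$ is bounded uniformly in $(z,t)$ on a complex neighbourhood of any real $\theta_0=(b,\mathbf e)$. The state of the neuron consists of its voltage and its remaining refractory time. Divide time into blocks of length $t_b=\tau_r+1$.

Within a block, measuring time and noise from its start, consider the event

$$
\big|\sigma W(s)+(|b|+|\mathbf e|+3)s\big|\le1/4\qquad(0\le s\le t_b).
$$

Its probability $\gamma$ is positive and does not depend on the signal or the block. On this event,

$$
V(t)-V(s)\le1/2-3(t-s)
$$

along any stretch of positive voltage. No such stretch lasts longer than $1/2$, and a neuron that has been at zero cannot fire again in the block.

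Hence two copies started from different states are both active from time $\tau_r+1/2$ onward. They then remain ordered, and the upper copy reaches zero by time $t_b$. On this event, the final state is therefore independent of the initial state. The transition kernel of block $j$ thus has the form

$$
P_j^{\theta_0}(x,\cdot)=\gamma\nu_j+(1-\gamma)Q_j(x,\cdot),
$$

where $\nu_j$ is a probability measure and $Q_j$ is a Markov kernel.

For complex $\theta$, define $P_j^\theta$ by weighting paths with the factor $\mathcal G$ of that block. By (17), this complex kernel has total mass one. On a complex ball about $\theta_0$ that does not depend on $z$ or $j$, it differs from $P_j^{\theta_0}$ by at most $\gamma/2$ in total variation norm.

Starting from the initial point mass, put $\mu_{j+1}=\mu_jP_j^\theta$. Each $\mu_j$ has total mass one, so

$$
\|\mu_{j+1}\|\le\gamma+(1-\gamma/2)\|\mu_j\|.
$$

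Thus $\|\mu_j\|\le2$ for all $j$.

By the Markov property and the multiplicativity of $\mathcal G$, the contribution of block $j$ to $R_\theta(z,t)$ is

$$
\int\mu_j(dx)\;\mathbb E_x\Big[\mathcal G\int_{\text{block }j\,\cap\,[0,t]}\kappa(t-s)\,dn(s)\Big].
$$

A block contains at most $1+t_b/\tau_r$ spikes. This contribution is therefore bounded by $Ce^{-(t-jt_b)/\tau}$, and summing over $jt_b\le t$ gives the uniform bound.

Cauchy's estimates now show that the Taylor series at $\theta_0$ converges in $\mathcal X$. To prove the last assertion, pass to the quotient of $\mathcal X$ by the closed span in question. The image of $R_\theta$ is real analytic on $\mathbb R^{1+D}$ and vanishes on $\Omega$, so it vanishes everywhere. ∎

### 4.7 Proof of universal decoding (Theorem 2)

We obtain an error of at most a fixed multiple of $\delta$, which suffices after rescaling $\delta$.

**Ideal neurons.** By the Stone–Weierstrass theorem, a finite sum $\sum_\alpha c_\alpha e^{\alpha\cdot z}$ approximates $v$ within $\delta$ on $\mathbb B$. Apply Lemma 2 with $a=\alpha\cdot z$, that is, to the parameters $\theta_\alpha=(-\Lambda,\sigma^2\alpha/2)$. For all sufficiently large $\Lambda$,

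$$
\Big|\Psi\sum_\alpha c_\alpha R_{\theta_\alpha}(z,t)-\big(\kappa*v(\bar z)\big)(t)\Big|\le2\delta \tag{18}
$$

for every signal and every $t$.

If $z\in\mathcal Z_L$, the integral of $|\bar z-z|$ over any interval of length one is at most $2L/\Lambda$. Hence

$$
\kappa*|\bar z-z|\le CL/\Lambda. \tag{19}
$$

Uniform continuity gives $|v(y)-v(y')|\le\delta+C_\delta|y-y'|$. Thus $|\kappa*v(\bar z)-\kappa*v(z)|\le2\delta$ for large $\Lambda$. We fix such a $\Lambda$. None of these choices depends on $\sigma\le\sigma_0$.

**Part (a).** By Lemma 3(b) and (18), there are finitely many $\theta^m\in\Omega$ and coefficients $a_m$ such that

$$
\Big|\sum_ma_mR_{\theta^m}(z,t)-\big(\kappa*v(\bar z)\big)(t)\Big|\le3\delta \tag{20}
$$

for every signal and every $t$. Put $S=1+\sum_m|a_m|$. Choose a ball $\Omega_m\subset\Omega$ about each $\theta^m$ on which $\|R_\theta-R_{\theta^m}\|\le\delta/S$. If $N_m$ neurons have their parameters in $\Omega_m$, set

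$$
d_i=\sum_m\frac{a_m}{N_m}\,\mathbf 1\{\theta_i\in\Omega_m\}.
$$

For all $z\in\mathcal Z_L$ and all $t$, the bias of this readout is at most $6\delta$. By independence of the neurons, its standard deviation is at most

$$
Sr_{\max}\big/\sqrt{\min_mN_m}. \tag{21}
$$

Condition (H) gives $\min_mN_m\to\infty$ almost surely, which proves (a).

**Part (b).** We make the continuation in (20) explicit on $[0,T]$. Let $\theta_0$ be the centre of $\Omega$. For each $\alpha$, put

$$
\theta(s)=\theta_0+s(\theta_\alpha-\theta_0),\qquad \varphi(s)=R_{\theta(s)}(z,t).
$$

The distances $|\theta_\alpha-\theta_0|$ are bounded uniformly in $\sigma$. There is thus an $s_0\in(0,1)$, independent of $\sigma$, such that $\theta([0,s_0])$ lies in the ball concentric with $\Omega$ of half its radius. Lemma 3(a) gives $|\varphi(s)|\le e^{C/\sigma^2}$ for complex $|s|\le5$ and $t\le T$.

Let $p_n$ be the polynomial that interpolates $\varphi$ at the nodes $js_0/n$, $0\le j\le n$, and let $\omega(s)=\prod_j(s-js_0/n)$. Hermite's remainder formula gives

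$$
|\varphi(1)-p_n(1)|
=\Big|\frac1{2\pi i}\oint_{|s|=5}\frac{\omega(1)\varphi(s)}{\omega(s)(s-1)}\,ds\Big|
\le4^{-n}e^{C/\sigma^2}.
$$

Moreover, $p_n(1)$ is a linear combination of the values at the nodes. Its coefficients do not depend on $(z,t)$, and their absolute values sum to at most

$$
\sum_{j=0}^n\frac{(n/s_0)^n}{j!\,(n-j)!}\le(2e/s_0)^n.
$$

Since $\Psi\le e^{C/\sigma^2}$, taking $n=\lceil C'/\sigma^2\rceil$ with $C'$ large yields (20) on $[0,T]$. The sum has $O(\sigma^{-2})$ terms, and $S\le e^{C/\sigma^2}$.

By (16), the balls $\Omega_m$ can be given radius $e^{-C/\sigma^2}$. By (H), each then has probability at least $e^{-C/\sigma^2}$, with a larger $C$. Chebyshev's inequality gives

$$
\mathbb P\big(N_m<N\pi(\Omega_m)/2\big)\le\frac4{N\pi(\Omega_m)}.
$$

For $N\ge e^{C''/\sigma^2}$ with $C''$ large, a union bound shows that (21) is at most $\delta$ with probability at least $1/2$. ∎

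### 4.8 Proof of learning (Theorem 4)

In a recurrent network, the input depends on the noise of the neurons. We therefore need a law of large numbers that holds for all inputs at once. Write $r_j[z](t)$ for the trace of neuron $j$ as a pathwise function of its input.

**Lemma 4.** *Let $w(\theta)$ be bounded and measurable, and let $T<\infty$. As $N\to\infty$,*

$$
\sup_{z,\;t\le T}\Big|\frac1N\sum_jw(\theta_j)\,r_j[z](t)-\int w(\theta)R_\theta(z,t)\,\pi(d\theta)\Big|\to0
$$

*in probability. The supremum is over all signals.*

*Proof.* A neuron depends on $z$ only through $Z(t)=\int_0^tz\,ds$. These primitives form a compact set in the uniform norm on $[0,T]$. We claim that, at each fixed $(Z,t)$, the trace is almost surely continuous in $(Z,t)$.

At each spike time, the voltage continued without reset exceeds $1$ at arbitrarily close later times. This follows from the strong Markov property and the law of the iterated logarithm. Together with continuity of the reflected solution, it implies inductively that the finitely many spike times vary continuously with $Z$.

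Also, almost surely no spike occurs exactly at $t$. Indeed, Girsanov's theorem removes the bounded drift without changing null sets, and passage times of reflected Brownian motion have densities. This proves the claim.

We finish with the covering argument of Wald [1949]. By bounded convergence, each $(Z,t)$ has a neighbourhood on which the expected oscillation of a summand is as small as we please. Finitely many such neighbourhoods cover the compact parameter set. The ordinary law of large numbers, applied to the values at their centres and to their oscillations, proves the lemma. ∎

**Target weights.** Write $\xi=(x,u)$ and $F(x,u)=x+\tau f(x,u)$. The function $F$ is $K$-Lipschitz, and the reference satisfies

$$
x(t)=e^{-t/\tau}x(0)+\big(\kappa*F(\xi)\big)(t). \tag{22}
$$

Apply (20) to each component of $F$, with sufficiently small tolerance. By (19), we can take the common $\Lambda\ge1$ large enough that

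$$
K\,\kappa*|\bar\xi-\xi|\le\vartheta_0/16\qquad\text{for all }\xi\in\mathcal Z_L. \tag{23}
$$

For each component, put $w=\sum_ma_m\mathbf 1_{\Omega_m}/\pi(\Omega_m)$. This defines a vector-valued function with $B=\sup|w|<\infty$. Since (20) is uniform in time, $B$ does not depend on the number of trials.

Set $d_j^*=w(\theta_j)/N$. By Lemma 4, with probability tending to one,

$$
\Big|\sum_jd_j^*\,r_j[z](t)-\big(\kappa*F(\bar z)\big)(t)\Big|\le\vartheta_0/16 \tag{24}
$$

for every signal $z$ and all $t\le n(H_0+H)$. We work on this event. The remaining argument is deterministic.

**The target weights meet the tolerance with a margin.** Rule (7) preserves $w_{ij}=\mathbf e_i^x\cdot d_j$. The currents therefore have the form (2) with

$$
z=(\hat x+k\epsilon,\;u).
$$

Whenever feedback is on, $z=\xi$. At time $s$ into a free run that has not yet failed, $|z-\xi|<\vartheta(s)\le1/2$. Thus $z$ stays in $\mathbb B$, and (24) applies to the actual spike trains.

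Consider a time $t$ that lies $s$ into a free run, no later than its failure. We split the convolution $K\,\kappa*|\bar z-\bar\xi|$ into three parts.

* Times up to one unit after the start of the current cue contribute at most $Ke^{-(H_0-1)/\tau}\le\vartheta_0/16$.
* The rest of the cue contributes zero, since $1/\Lambda\le1$.
* Because $\vartheta$ is increasing, the free run contributes at most $(K/\tau)\int_0^s\vartheta\le\vartheta(s)/4$.

Also, $e^{-t/\tau}|x(0)|\le\vartheta_0/16$, because $t\ge H_0$. Combining these bounds with (22)–(24), the residual $q=x-\sum_jd_j^*r_j$ satisfies

$$
|q(t)|\le\vartheta_0/4+\vartheta(s)/4\le\vartheta(s)/2. \tag{25}
$$

**Each failure decreases a Lyapunov function.** Define

$$
\mathcal V=N\sum_j|d_j^*-d_j|^2.
$$

Initially $\mathcal V\le B^2$. At a failure, $|\epsilon|\ge\vartheta(s)$ just before the update, by right-continuity of the traces. Since $\sum_j(d_j^*-d_j)r_j=\epsilon-q$, equations (7) and (25) give

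$$
\Delta\mathcal V
=-2\eta\,\frac{\epsilon}{|\epsilon|}\cdot(\epsilon-q)+\frac{\eta^2}N\sum_jr_j^2
\le-\eta\vartheta_0+\eta^2r_{\max}^2
\le-\frac{\eta\vartheta_0}2.
$$

Between failures, $\mathcal V$ is constant. There are therefore at most $2B^2/(\eta\vartheta_0)$ failures, which proves the theorem with $M=2B^2/\vartheta_0$. ∎

## 5 References

Alemi A, Machens CK, Denève S, Slotine JJ (2017). Learning arbitrary dynamics in efficient, balanced spiking networks using local plasticity rules. arXiv:1705.08026.

Boerlin M, Machens CK, Denève S (2013). Predictive coding of dynamical variables in balanced spiking networks. *PLoS Computational Biology* 9, e1003258.

Boffi NM, Tu S, Slotine JJ (2022). Nonparametric adaptive control and prediction: theory and randomized algorithms. arXiv:2106.03589.

Brunel N, Chance FS, Fourcaud N, Abbott LF (2001). Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Physical Review Letters* 86, 2186.

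Eliasmith C, Anderson CH (2003). *Neural Engineering*. MIT Press.

Fusi S, Mattia M (1999). Collective behavior of networks with linear (VLSI) integrate-and-fire neurons. *Neural Computation* 11, 633.

Gerstner W (2000). Population dynamics of spiking neurons: fast transients, asynchronous states, and locking. *Neural Computation* 12, 43.

Gilra A, Gerstner W (2017). Predicting non-linear dynamics by stable local learning in a recurrent spiking neural network. arXiv:1702.06463.

Hunsberger E, Scott M, Eliasmith C (2014). The competing benefits of noise and heterogeneity in neural coding. *Neural Computation* 26, 1600.

Knight BW (1972). Dynamics of encoding in a population of neurons. *Journal of General Physiology* 59, 734.

Kramers HA (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* 7, 284.

Novikoff ABJ (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12, 615.

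Plesser HE, Gerstner W (2000). Noise in integrate-and-fire neurons: from stochastic input to escape rates. *Neural Computation* 12, 367.

Schmutz V, Brea J, Gerstner W (2025). Emergent rate-based dynamics in duplicate-free populations of spiking neurons. *Physical Review Letters* 134, 018401.

Stinchcombe M, White H (1990). Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights. *International Joint Conference on Neural Networks*.

Voelker AR (2019). *Dynamical Systems in Spiking Neuromorphic Hardware*. PhD thesis, University of Waterloo.

Wald A (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595.

Yakubovich VA (1966). Recurrent finitely convergent algorithms for solving systems of inequalities. *Soviet Mathematics Doklady* 7.
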